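# A Short Stability Proof for a Tilt Vehicle with Saturation: The Penguin-inspired Gait with Large Swing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Ma and Tsuchiya [1] study a tilt vehicle whose yaw switches between $\pm\pi/3$ once per second. They show that a saturated feedback-linearization-based controller keeps its error from a uniformly accelerated straight-line reference bounded. Their argument starts from zero error and relies on numerical plots. For the same vehicle, gains, reference and gait, we replace it by one estimate that can be checked by hand: the half-period map sends a rectangle into itself. From zero initial error, the lateral position and velocity errors never exceed $8/\sqrt3$. A short additional argument proves boundedness from every initial state.

**Keywords**
Feedback linearization, Saturation, Gait plan, Invariant set, Stability

## 1. Introduction

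The tilt vehicle was introduced in [2] as a planar model for testing tilt-rotor controllers. In [1], its yaw follows a periodic gait and its two thrusts are computed by feedback linearization. When the swing is large, the controller asks for negative thrust, which is clipped to zero. The main result of [1], its Proposition 2, says that the tracking errors stay bounded nevertheless. The analysis also forms Chapter 11 of the thesis [3]. We know of no other proof.

The proof in [1] classifies the saturation patterns by a switch matrix, solves for the switching times, and follows a non-monotone Lyapunov candidate through each half period. Two essential steps are read from plots: the invariance of a region (Lemmas 7 and 8 there), and the sign and size of the increments of the candidate (Remarks 10 and 11 there).

We keep three ideas from [1]. The state is sampled every half period. Each half period is split into a linear phase and a saturated phase. The sampled states alternate between two opposite quadrants. The simplification is that the switching time need not be computed: it is enough to know that it is at most $1/2$. Two elementary bounds on quadratics then give an invariant rectangle, with no switch matrix, Lyapunov candidate or numerical computation. Invariant sets are a standard way to prove boundedness [4].

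The proof in [1] assumes zero initial error, although the proposition there does not mention this assumption. We therefore also treat arbitrary initial states. That extension uses the energy function of [1], a Lur'e-type function familiar from the saturated double integrator [5], and a finite-step contraction argument of the kind studied in [6]. A related robustness result for conewise linear systems appears in [7]. No result of these papers is assumed. We use only existence and uniqueness for Lipschitz differential equations and, in the extension, Gronwall's inequality and compactness.

Sections 2 and 3 describe the vehicle, the reference and the gait. Section 4 gives the controller and the two results. Section 5 contains the complete proof of the result established in [1]. Section 6 extends it to all initial states, and Section 7 concludes.

## 2. Dynamics of the Tilt Vehicle

The position $(x,y)$ obeys

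$$\begin{bmatrix}\ddot x\\ \ddot y\end{bmatrix}=\frac1m J_\Lambda J_\theta\begin{bmatrix}\omega_1^2\\ \omega_2^2\end{bmatrix},\tag{1}$$

$$J_\Lambda=\begin{bmatrix}\cos\Lambda&-\sin\Lambda\\ \sin\Lambda&\cos\Lambda\end{bmatrix},\qquad J_\theta=K\begin{bmatrix}\cos\theta&\cos\theta\\ \sin\theta&-\sin\theta\end{bmatrix}.\tag{2}$$

Here $m>0$ is the mass, $K>0$ is the thrust coefficient, $\omega_1,\omega_2$ are the propeller speeds, $\Lambda$ is the yaw, and $\theta=\pi/6$.

## 3. Reference and Gait Plan

The reference and the tracking errors are

$$x_r=\tfrac12t^2,\qquad y_r=0,\qquad e_x=x_r-x,\qquad e_y=y_r-y.\tag{3}$$

The gait with large swing has period 2:

$$\Lambda(t)=\sigma_n\frac{\pi}{3}\quad\text{for } n\le t<n+1,\qquad \sigma_n=(-1)^n\sigma_0,\qquad n=0,1,2,\dots\tag{4}$$

In [1], $\sigma_0=-1$. We allow either sign.

## 4. Gait with Saturation and Control

Write $z^+=\max(z,0)$, taken componentwise for vectors. The controller of [1] is

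$$\ddot x_d=1+12\dot e_x+6e_x,\qquad \ddot y_d=9\dot e_y+18e_y,\tag{5}$$

$$\begin{bmatrix}\omega_1^2\\ \omega_2^2\end{bmatrix}=\left(m\,J_\theta^{-1}J_\Lambda^{-1}\begin{bmatrix}\ddot x_d\\ \ddot y_d\end{bmatrix}\right)^{+}.\tag{6}$$

On each half period, the closed loop is globally Lipschitz in the state. Solutions are therefore unique and exist for all $t\ge0$.

Let $E=(e_x,\dot e_x,e_y,\dot e_y)$. Our first statement is the result proved in [1], with explicit bounds.

**Proposition 1 (Zero Initial Error)**

For the system (1)–(6), if $E(0)=0$, then

$$e_x\equiv0,\qquad |e_y(t)|\le\frac8{\sqrt3},\qquad |\dot e_y(t)|\le\frac8{\sqrt3}\qquad(t\ge0).$$

**Proposition 2 (Arbitrary Initial Error)**

For the system (1)–(6) and every $\delta>0$, there is a finite $\epsilon$ such that $|E(0)|<\delta$ implies $|E(t)|<\epsilon$ for all $t\ge0$.

The definition of stability adopted in [1] asks for this property for just one $\delta$.

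## 5. Proof of Proposition 1

Put $c=1/\sqrt3$. On the half period $[n,n+1]$, define

$$p=\sigma_ne_y,\qquad v=\dot p,\qquad b=9v+18p,\qquad a=1+12\dot e_x+6e_x.$$

**Lemma 1 (Error Dynamics)**

On each half period,

$$\ddot e_x=1-a^+,\qquad \ddot p=-ca^+-(b-ca)^+.\tag{7}$$

**Proof**

The columns of $J_\Lambda J_\theta$ point in the directions $\Lambda\pm\theta$, which are $\sigma_n\pi/6$ and $\sigma_n\pi/2$. So they are positive multiples of $(1,\sigma_nc)$ and $(0,\sigma_n)$, in some order. By (1) and (6), the actual acceleration is obtained by expanding the desired one in this basis and taking the positive part of each coefficient. The expansion is

$$(\ddot x_d,\ddot y_d)=(a,\sigma_nb)=a\,(1,\sigma_nc)+(b-ca)\,(0,\sigma_n).$$

Hence $\ddot x=a^+$ and $\sigma_n\ddot y=ca^++(b-ca)^+$, which is (7). ∎

**Half-period Map**

For a constant $\gamma\ge0$, consider

$$\ddot p=-\max(\gamma,b),\qquad 0\le t\le1,\tag{8}$$

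with $v=\dot p$ and $b=9v+18p$ as before. Define

$$F_\gamma\big(p(0),v(0)\big)=-\big(p(1),v(1)\big).$$

The minus sign accounts for the reversal of the yaw. When $a\equiv1$, the second equation in (7) is (8) with $\gamma=c$. In that case the samples

$$\xi_n=\sigma_n\big(e_y(n),\dot e_y(n)\big)$$

satisfy $\xi_{n+1}=F_c(\xi_n)$.

**Lemma 2 (Rectangle Estimate)**

Let $R(M)=[0,M]\times[0,2M]$. For all $M\ge0$ and $\gamma\ge0$,

$$F_\gamma\big(R(M)\big)\subseteq R\!\left(\tfrac78M+\tfrac12\gamma\right).\tag{9}$$

**Proof**

Let the initial state be $(p_0,v_0)\in R(M)$.

1° *Linear phase.* Put $s=\exp(-3t)$. The solution of the linear equation $\ddot p=-b$ satisfies

$$v=6p_0(s^2-s)+v_0(2s^2-s),\qquad b=-\dot v=3s\big[6p_0(2s-1)+v_0(4s-1)\big].$$

Since $s^2-s\ge-\frac14$ and $2s^2-s\ge-\frac18$, it has $v\ge-\frac74M$ at all times. Since $\exp(-3/2)<\frac14$, it has $b\le0$ at $t=\frac12$.

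Let $\tau\in[0,\frac12]$ be the first time at which $b\le\gamma$. Up to time $\tau$, the linear solution is also the solution of (8). Put $u=v(\tau)$ and $\beta=b(\tau)$. Then

$$0\le\beta\le\gamma,\qquad -\tfrac74M\le u\le\tfrac12\gamma.\tag{10}$$

Indeed, if $\tau=0$, then $0\le9u\le\beta\le\gamma$. If $\tau>0$, then $\beta=\gamma$ and $0\ge\dot b(\tau)=18u-9\gamma$.

2° *Saturated phase.* Continue from time $\tau$ with $\ddot p=-\gamma$. Then $v\le u\le\gamma/2$, so $\dot b=18v-9\gamma\le0$ and $b$ stays at most $\gamma$. This continuation is therefore the solution of (8). It lasts for the time $r=1-\tau\in[\frac12,1]$. Using $p(\tau)=\beta/18-u/2$, we get

$$-p(1)=\tfrac12\gamma r^2-\left(r-\tfrac12\right)u-\tfrac1{18}\beta,\qquad -v(1)=\gamma r-u.$$

Inserting (10) gives

$$0\le\gamma\left[\tfrac12\left(r-\tfrac12\right)^2+\tfrac18-\tfrac1{18}\right]\le-p(1)\le\tfrac12\gamma+\tfrac78M,$$

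$$0\le-v(1)\le\gamma+\tfrac74M.$$

This is (9). ∎

**Main Proof**

The first equation in (7) does not involve $e_y$, and $e_x\equiv0$ solves it. By uniqueness, $e_x\equiv0$ and $a\equiv1$. Thus $\xi_{n+1}=F_c(\xi_n)$.

By Lemma 2, $F_c$ maps $R(4c)$ into itself. This rectangle contains $\xi_0=0$, so

$$|e_y(n)|\le4c,\qquad |\dot e_y(n)|\le8c\qquad(n=0,1,2,\dots).$$

By (8), $\dot e_y$ is monotone on each half period, so $|\dot e_y(t)|\le8c$ for all $t\ge0$. Every $t$ is within $\frac12$ of an integer, so $|e_y(t)|\le4c+\frac12\cdot8c=8c$. ∎

**Remark 1**

The same proof gives $|e_y|,|\dot e_y|\le2M$ whenever $e_x(0)=\dot e_x(0)=0$, $\xi_0\in R(M)$ and $M\ge4c$. This includes every lateral initial state in the region (48) of [1].

## 6. Proof of Proposition 2

For a general initial state, we view the lateral dynamics as a bounded perturbation of (8) with $\gamma=0$. The map $F_0$ is positively homogeneous: $F_0(\lambda\xi)=\lambda F_0(\xi)$ for $\lambda\ge0$. We use the norm

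$$\|(p,v)\|^2=v^2+18p^2,$$

whose square is twice the Lyapunov candidate of [1].

**Lemma 3 (Eventual Decrease)**

For every $\xi\ne0$, there is an integer $k\ge1$ with $\|F_0^k(\xi)\|<\|\xi\|$.

**Proof**

Let $p$ solve $\ddot p=-b^+$ on $[0,1]$ from the initial state $\xi$, and let $Q=[0,\infty)^2$.

1° *Suppose $p(1)v(1)\ge0$.* Then $F_0(\xi)$ lies in $Q$ or in $-Q$. From a point $(p_0,v_0)\in-Q$, the motion $p_0+v_0t$ keeps $b\le0$, so

$$F_0(p_0,v_0)=(-p_0-v_0,\,-v_0)\in Q.$$

Either way, the orbit of $\xi$ enters some rectangle $R(M)$. Lemma 2 with $\gamma=0$ then gives $F_0^k(\xi)\to0$.

2° *Suppose $p(1)v(1)<0$.* We have

$$\frac{d}{dt}\|(p,v)\|^2=\begin{cases}-18v^2,& b\ge0,\\ 36pv,& b<0.\end{cases}\tag{11}$$

On a maximal interval where $b<0$, the product $pv$ is nondecreasing, because its derivative is $v^2$. At the right endpoint, either $t=1$ and $pv<0$, or $b=0$ and $pv=-v^2/2$. Hence $pv\le0$ throughout the interval.

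The derivative (11) is thus nonpositive on $[0,1]$. It is continuous, and it is negative at $t=1$. So $k=1$ works. ∎

**Main Proof**

1° *Longitudinal error.* Put

$$V=3\dot e_x^2+\int_1^a(z^+-1)\,dz.$$

By (7), $a^+-1=-\ddot e_x$. Also $\dot a=12\ddot e_x+6\dot e_x$, so $\dot V=-12\ddot e_x^2\le0$. The integral is nonnegative and tends to infinity as $|a|\to\infty$. Hence $\dot e_x$, $a$ and $e_x$ are bounded in terms of $\delta$. Let $A=\sup_{t\ge0}|a(t)|$.

2° *Comparison with $F_0$.* The second equation in (7) differs from $\ddot p=-b^+$ by a term of size at most $2cA$. By Gronwall's inequality, there is an absolute constant $L\ge1$ such that $F_0$ is $L$-Lipschitz and

$$\|\xi_{n+1}-F_0(\xi_n)\|\le LA,\qquad \max_{[n,n+1]}\|(p,v)\|\le L\big(\|\xi_n\|+A\big).\tag{12}$$

Iterating the first inequality gives

$$\|\xi_{n+k}-F_0^k(\xi_n)\|\le kL^kA.\tag{13}$$

3° *Lateral error.* By Lemma 3, the open sets $\{\xi:\|F_0^k(\xi)\|<1\}$, $k\ge1$, cover the compact curve $\|\xi\|=1$. Those with $k\le N$ suffice, for some $N$. The continuous function $\min_{1\le k\le N}\|F_0^k(\xi)\|$ then has a maximum $\rho<1$ on this curve.

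By homogeneity and (13), for every $n$ there is a $k\in\{1,\dots,N\}$ with

$$\|\xi_{n+k}\|\le\rho\|\xi_n\|+D,\qquad D=NL^NA.$$

Starting from $n=0$, we obtain an increasing sequence of integer times, with gaps at most $N$, at which

$$\|\xi_n\|\le\max\left\{\|\xi_0\|,\ \frac{D}{1-\rho}\right\}.$$

At most $N$ applications of the second inequality in (12) bound $(e_y,\dot e_y)$ at any other time. All these bounds depend only on $\delta$. ∎

## 7. Conclusions and Discussions

The boundedness result of [1] follows from the single inclusion (9). The saturated phase lasts at least half a second, which returns the sign-normalized state to the first quadrant. It lasts at most one second, which limits the drift and gives the factor $7/8$. The same inclusion with $\gamma=0$ is the main ingredient of the extension to arbitrary initial errors.

The constant $8/\sqrt3$ is not optimized. We do not compare it with the bound in the closing discussion of [1], which is expressed through a graphically determined level of the Lyapunov candidate. As in [1], the results concern the specific reference, gait and gains in (3)–(5). Other gains and curved references are not treated here.
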